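# Near-Square-Root Power Augmentation for Online EV Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A charging station must serve electric vehicles (EVs) before their deadlines while learning both the arrivals and its power limit online. Let $\rho=P_{\max}/P_{\min}$ be the ratio between known upper and lower bounds on that limit. The resource augmentation guarantees of Chen, Kurniawan, Nakahira, Chen, and Low for smoothed least-laxity-first (sLLF) grow linearly in $\rho$. We give an online algorithm that serves every offline feasible instance at the original peak rates with $O(\sqrt\rho\,(\log 2\rho+\log^* m))$ times the power. Here $m$ is $P_{\max}$ divided by a known lower bound on the peak rates, and arrivals and demands are otherwise unrestricted. Every deterministic online algorithm needs a factor above $\sqrt\rho/15$, so the exponent $1/2$ is optimal. We also determine the worst case of sLLF exactly when power and peak rates are both multiplied by $1+\epsilon$: it serves all offline feasible instances if and only if $\epsilon\ge\sqrt\rho$.

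## I. Introduction

A charging station that shares a feeder with other loads, or draws on renewable generation, cannot know how much power it will have later in the day. Nor does it know which EVs will come. Its operator therefore needs to know how much spare capacity compensates for this missing information.

Offline, finding a feasible charging schedule is a linear program. Online, no algorithm serves every offline feasible instance [2], although earliest-deadline-first (EDF) does so in the absence of peak rates [3], [4]. Online algorithms are thus compared by the extra resources they need [5].

With constant power and identical peak rates, the problem is deadline scheduling on $m$ processors. Speed $2-1/m$ suffices for EDF and least-laxity-first [5], and other algorithms need less [6], [7]. Adding processors without adding speed is called machine minimization. Its competitive ratio was reduced to $O(\log m)$ in [8], to $O(\log m/\log\log m)$ in [9], and to $O(\log\log m)$ in [10], the best published bound we know.

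The closest work is that of Chen et al. [1], who introduced sLLF and studied time-varying power with heterogeneous peak rates. Their Theorem 1 states that power augmentation of order $\rho\log(2+X/(NP_{\max}))$ suffices if demands are at most $X$ and arrivals are more than $N$ apart. Their Theorem 2 augments both power and rates, with $\epsilon$ as large as $\rho$. Running a constant-power algorithm at the level $P_{\max}$ also loses a factor $\rho$.

We replace this linear dependence by a square root, up to logarithmic factors in the first case and exactly in the second. Our main result is a *hedged charging* algorithm. It computes a schedule for a station with ample power and follows it at a fraction of full speed proportional to the current supply. Any feasible schedule must have spent a substantial part of the scarce supply on the EVs that become urgent despite this hedge. This limits their number, and a small reserve can rescue them.

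Section II gives the model and the algorithm, Section III states the guarantees, and Section IV compares them with earlier bounds. The theorems are proved in the Appendix.

## II. Model and Algorithm

### A. System Model

We use the model of [1]. Time is divided into unit slots, and there are finitely many EVs. EV $i$ is present during $I_i=[a_i,d_i)$, has demand $e_i>0$, and has peak rate $\bar r_i\ge\bar r_{\min}>0$. The power limit satisfies $0<P_{\min}\le P(t)\le P_{\max}$. A schedule is *feasible* if
$$0\le r_i(t)\le\bar r_i,\qquad \sum_i r_i(t)\le P(t),\qquad \sum_{t\in I_i}r_i(t)=e_i,$$
and $r_i(t)=0$ outside $I_i$. An instance with such a schedule is *offline feasible*.

**Table I: Notation**

| notation | description |
|---|---|
| $\rho$ | $P_{\max}/P_{\min}$ |
| $m$ | $P_{\max}/\bar r_{\min}$ |
| $p_i$ | shortest charging time $e_i/\bar r_i$ |
| $\ell_i$ | initial laxity $d_i-a_i-p_i$ |
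| $e_i(t)$ | remaining demand at time $t$ |
| $\log^*x$ | number of applications of $\log_2$ needed to bring $x$ to at most 1 |

We regard $P$ as a step function of real time. For a set $T$ of times, $|T|$ is its length and $f(T)=\int_T f$. A feasible schedule gives EV $i$ at most $\bar r_i|I_i\setminus T|$ outside $T$. Hence offline feasibility implies
$$\sum_i\bar r_i\,\big(|T\cap I_i|-\ell_i\big)^+\le P(T)\quad\text{for all measurable }T. \tag{1}$$

### B. Online Scheduling

An online algorithm is deterministic and knows $P_{\min}$, $P_{\max}$, and $\bar r_{\min}$. It learns the data of EV $i$ at $a_i$ and the value $P(t)$ at the start of slot $t$. Nothing new is revealed inside a slot, so we may describe an algorithm in continuous time and average its rates over each slot.

**Definition 1 (augmentation).** Let $\alpha,\sigma\ge1$. An algorithm is *$(\alpha,\sigma)$-feasible* on an instance if it meets every demand using power limit $\alpha P(t)$ and peak rates $\sigma\bar r_i$.

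The $\epsilon$-power augmentation of [1] is $(1+\epsilon,1)$. Its $\epsilon$-power+rate augmentation is $(1+\epsilon,1+\epsilon)$.

### C. Rationing Constant Power

A *request* $j$ consists of a half-open interval $R_j$, a rate $r_j\ge\bar r_{\min}$, and a budget $b_j>0$. It is revealed when it opens, and its closing time need not be known in advance. A rationing rule grants it a fraction $y_j(t)\in[0,1]$ of its rate. Its *loss* is $\int_{R_j}(1-y_j)$.

**Definition 2.** A finite family of requests is *$\Lambda$-bounded* if every finite union $T$ of bounded intervals satisfies
$$\sum_{j:\,|T\cap R_j|\ge b_j}r_j|T\cap R_j|\le\Lambda|T|. \tag{2}$$

The next rule comes from the budget scheme of Chen, Megow, and Schewior [8], which keeps one budget per processor. The last assertion of the lemma is essentially their argument. We allow far fewer budgets, at the price of an exponentially small extra loss.

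**Lemma 1.** *Given $\Lambda$ and an integer $K\ge1$, there is an online rule of total rate at most $8\Lambda$ such that, in a $\Lambda$-bounded family, request $j$ loses at most*
$$Kb_j+2^{-K/2}|R_j|.$$
*The second term can be omitted if $4\Lambda/K\le\bar r_{\min}$.*

**Proof.** Put $h=4\Lambda/K$. Split request $j$ into $\lceil r_j/h\rceil$ pieces of equal rate, each with interval $R_j$ and budget $b_j$. This preserves (2). Let $y_j$ be the fraction of its pieces that are granted. It suffices to bound the loss of one piece.

Order the pieces by opening time, with fixed tie-breaking. Each piece has $K$ accounts, numbered $0,\dots,K-1$, each initially holding its budget. At each time, scan the open pieces from newest to oldest. The *level* of a piece is $k=\lfloor x/h\rfloor$, where $x$ is the rate granted so far in the scan.

- If $k=K$, deny the piece.
- If $k<K$ and its account $k$ is positive, deny the piece and drain that account at unit speed.
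- Otherwise, grant the piece.

The decisions change finitely often, and the total rate stays below $(K+1)h\le8\Lambda$. Denials of a piece $j$ at levels below $K$ last at most $Kb_j$. It remains to bound the set $U_0$ of times at which $j$ is denied at level $K$.

We generate *records* $(t,i,k,A)$. In each, piece $i$ is denied at level $k$ at time $t$, and $A$ is a set of pieces that are open at $t$ and no newer than $i$. The records of depth 0 are $(t,j,K,\emptyset)$ for $t\in U_0$.

Given a record $(t,i,k,A)$, take any piece $i'$ newer than $i$ that is granted at $t$, say at level $k'$. It was denied at level $k'$ for a total time $b_{i'}$ before $t$. For each such time $t'$, create a record $(t',i',k',A')$ of the next depth. Here $A'$ consists of $A$ and the pieces granted at $t$ that are newer than $i$ and no newer than $i'$. All pieces of $A'$ opened no later than $i'$ and are open at $t$, so they are open at $t'$.

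The added pieces have total rate at least $kh-(k'+1)h$. By induction, the set $A$ in a record of depth $n$ and level $k$ has rate at least $(K-k-n)h$.

Let $U_n\subseteq R_j$ be the set of times of records of depth at most $n$. It is a finite union of intervals. In any such record, $A$ and the granted pieces newer than $i$ together have rate at least $(K-n)h$. Each of these pieces drained a whole account within $U_{n+1}$. Applying (2) to $U_{n+1}$ gives
$$(K-n)h\,|U_n|\le\Lambda|U_{n+1}|.$$
Thus $|U_{n+1}|\ge2|U_n|$ for $n\le K/2$, and $|U_0|\le2^{-K/2}|R_j|$.

If $h\le\bar r_{\min}$, run the rule counting every piece as having rate exactly $h$. This at most doubles the rates, so (2) holds with $2\Lambda$. The added pieces now have rate exactly $(k-k')h$, and we obtain $Kh|U_n|\le2\Lambda|U_{n+1}|$ for every $n$. The lengths $|U_n|$ double forever but are bounded, so $|U_0|=0$. ∎

To verify (2), we will repeatedly use a *double cover*: a finite family of intervals has a subfamily with the same union that covers each point at most twice. The next lemma is a weighted form of the critical-pair bounds in [8]–[10].

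**Lemma 2.** *Let $B\ge2$ and $0<w\le1$. Suppose that intervals $I_j$ and numbers $\ell_j>0$ satisfy $|I_j|\ge B\ell_j$ and*
$$\sum_jr_j\big(|T\cap I_j|-\ell_j\big)^+\le\Lambda_0|T|\quad\text{for all measurable }T. \tag{3}$$
*Then requests $R_j\subseteq I_j$ with budgets $w\ell_j$ are $\Lambda$-bounded for $\Lambda=8\Lambda_0(1+\lceil\log_B(1/w)\rceil)$.*

**Proof.** Fix $T$ as in Definition 2. For $x>1$, let $T_x$ be the union of all open intervals $J$ with $x|T\cap J|>|J|$. It contains the interior of $T$. Taking double covers of its compact subsets gives $|T_x|\le2x|T|$.

For every open interval $I$,
$$|T_x\cap I|\ge\min\{|I|,\,x|T\cap I|\}. \tag{4}$$
Indeed, if $I\not\subseteq T_x$, each component $J$ of $T_x\cap I$ has an endpoint outside $T_x$. Then $x|T\cap J|\le|J|$, since otherwise $J$ could be extended over that endpoint. Summing over components proves (4).

Suppose $z_j=|T\cap I_j|\ge w\ell_j$. Let $k\ge0$ be the least integer with $B^kz_j\ge\ell_j$, and put $x=2B^k$. Then $k\le\lceil\log_B(1/w)\rceil$ and $2\ell_j\le xz_j\le2|I_j|$. By (4), $|T_x\cap I_j|\ge\max\{2\ell_j,xz_j/2\}$, so
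$$|T_x\cap I_j|-\ell_j\ge xz_j/4.$$
By (3) for $T_x$, the indices with a given $k$ satisfy $\sum r_jz_j\le8\Lambda_0|T|$. Sum over $k$. ∎

Grouping jobs by relative laxity is an idea of [9], [10]. We group by elapsed time relative to laxity, so that closing times need not be known. Lemma 1 lets the group boundaries grow as a tower.

**Lemma 3.** *Let $\gamma\ge32$ be a power of two. Suppose (3) holds and $|I_j|\ge2\ell_j>0$. Let request $R_j$ be a final segment of $I_j$, with $\ell_j$ and the start of $I_j$ known when it opens. There is an online rule with loss at most $3\ell_j/\gamma$ for each $j$ and total rate*
$$O\big(\Lambda_0(\log\gamma+\log^*(\Lambda_0/\bar r_{\min}))\big).$$

**Proof.** Set $K_0=\gamma$ and $K_{k+1}=2^{K_k/4}\ge2K_k$. Let $s\ge1$ be the first index with $K_s\ge96\Lambda_0/\bar r_{\min}$. Since $K_{k+1}/8\ge2^{K_k/8}$, we have $s=O(1+\log^*(\Lambda_0/\bar r_{\min}))$.

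Cut $R_j$ into stages according to its age, measured from the start of $I_j$. Stage 0 has ages below $K_1\ell_j$. For $0<k<s$, stage $k$ has ages in $[K_k\ell_j,K_{k+1}\ell_j)$. Stage $s$ has the rest.

Serve all stage-$k$ requests by one copy of Lemma 1, with $K=K_k$ and $b_j=\ell_j/K_k^2$. For stage 0, Lemma 2 with $B=2$ permits $\Lambda=8\Lambda_0(1+2\log_2\gamma)$. A request that reaches stage $k\ge1$ has $|I_j|\ge K_k\ell_j$, so Lemma 2 with $B=K_k$ permits $\Lambda=24\Lambda_0$. This gives the total rate.

The loss in stage $k<s$ is at most $\ell_j/K_k+\ell_j/K_{k+1}$. In stage $s$ it is at most $\ell_j/K_s$, by the last assertion of Lemma 1. These losses sum to at most $3\ell_j/\gamma$. ∎

### D. Hedged Charging Algorithm

Choose units so that $P_{\min}=1$ and $P_{\max}=\rho$. Let $\gamma$ be the least power of two with $\gamma\ge32\sqrt\rho$, and put
$$G=2\log_2\gamma+2,\qquad \theta(t)=\min\{1,P(t)/\sqrt\rho\},\qquad \mathcal L=\{t:\theta(t)<1\}.$$
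Then $\theta\ge1/\sqrt\rho$ and $P\le\rho\theta$ everywhere, and $P=\sqrt\rho\,\theta$ on $\mathcal L$.

We use two auxiliary clocks. The *$\theta$-clock* advances at speed $\theta(t)$. The *low clock* advances at unit speed on $\mathcal L$ and stops elsewhere. The rules above need no advance knowledge of closing times, so they can be run on either clock.

An EV with $\ell_i=0$ is charged at its peak rate throughout its stay. By (1), these EVs use at most $P(t)$ in total, and we exclude them from now on. Any other EV is *tight* if $\ell_i\le p_i$ and *loose* otherwise.

*Transfer times.* The algorithm simulates a *reference schedule*: EDF with power $P(t)$ and no peak rates. This is similar in spirit to the yardstick schedule of [6], [7]. It meets all deadlines on an offline feasible instance [3], [4]. Let $Q_i(t)$ be its remaining demand at time $t$ over the arrived EVs with deadlines at most $d_i$. Thus $Q_i(t)\le P([t,d_i))$.

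For a loose EV, let $x_i$ be the first time $t\ge a_i$ at which
$$t=d_i,\qquad\text{or}\qquad\theta([a_i,t))=2p_i,\qquad\text{or}\qquad Q_i(t)\ge4\rho p_i. \tag{5}$$
If the third condition holds at $x_i$, the EV is *transferred*.

*Critical times.* The *low age* of EV $i$ at time $t$ is $|\mathcal L\cap[a_i,t)|$. Let $c_i$ be the first time $t\le d_i$ at which
$$\int_{\mathcal L\cap[a_i,t)}(1-\theta/2)=\ell_i, \tag{6}$$
and let $c_i=d_i$ if there is none. The low age at $c_i$ is at most $2\ell_i$. Both $x_i$ and $c_i$ can be recognized online.

**Algorithm 1 (hedged charging).** Simulate the following procedures independently of one another.

1. *Tight hedge.* Apply Lemma 3 in real time to the tight EVs, with $R_i=I_i$ and $\Lambda_0=\rho$. Offer EV $i$ the rate $\theta y_i\bar r_i$.
2. *Loose hedge.* Apply Lemma 1 on the $\theta$-clock to the loose EVs, with $R_i=[a_i,x_i)$, $K=\gamma$, $b_i=p_i/\gamma^2$, and $\Lambda=20\rho G$. Offer $\theta y_i\bar r_i$.
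3. *Transfer.* Release each transferred EV at $x_i$ with its full demand. Offer the rates of EDF with power $7P(t)$ and peak rates $\bar r_i$.
4. *Early rescue.* EV $i$ has a request from $c_i$ until its low age reaches $2\ell_i$ or it departs. Apply Lemma 1 on the low clock with $K=\gamma$, $b_i=\ell_i/\gamma^2$, and $\Lambda=8\sqrt\rho\,G$. Offer $y_i\bar r_i$ on $\mathcal L$.
5. *Late rescue.* EV $i$ has a request from low age $2\ell_i$ until it departs. Apply Lemma 3 on the low clock with $\Lambda_0=\sqrt\rho$. Offer $y_i\bar r_i$ on $\mathcal L$.

Every request of EV $i$ has rate $\bar r_i$. Charge each EV at its largest current offer until its demand is met.

## III. Performance Analysis

### A. Power Augmentation

Our main result leaves the peak rates unchanged (see Appendix A).

**Theorem 1.** *There is an absolute constant $C$ such that hedged charging is $(\alpha,1)$-feasible on every offline feasible instance, with*
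$$\alpha=C\sqrt\rho\,\big(\log_2(2\rho)+\log^*m\big).$$

The square root cannot be avoided, even if the peak rates are raised by a constant factor (see Appendix B).

**Theorem 2.** *If $\alpha\sigma\le\sqrt\rho/15$, no online algorithm is $(\alpha,\sigma)$-feasible on all offline feasible instances with $P_{\max}/P_{\min}=\rho$. This holds even for identical peak rates and $m\le\rho$.*

**Corollary 1.** *Over instances with $m\le2^\rho$, the least power augmentation factor achievable online is $\Omega(\sqrt\rho)$ and $O(\sqrt\rho\log2\rho)$.*

### B. Power+Rate Augmentation

Under $(\alpha,\sigma)$ augmentation, sLLF [1] uses the laxities $\ell_i^\sigma(t)=d_i-t-e_i(t)/(\sigma\bar r_i)$. It gives each present EV the projection of $\sigma\bar r_i(L(t)-\ell^\sigma_i(t)+1)$ onto $[0,\min\{\sigma\bar r_i,e_i(t)\}]$. The threshold $L(t)$ makes the total rate as large as the limit $\alpha P(t)$ allows.

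Let $P_i^+$ and $P_i^-$ be the largest and smallest values of $P$ on $I_i$. The following is proved in Appendix C.

**Theorem 3.** *(a) sLLF is $(\alpha,\sigma)$-feasible on every offline feasible instance in which*
$$(\alpha-1)(\sigma-1)P_i^-+\sigma\bar r_i\ge P_i^+\quad\text{for all }i. \tag{7}$$
*(b) If $(\alpha-1)(\sigma-1)<\rho$, it fails on some offline feasible instance with $P(t)\in\{1,\rho\}$.*

**Corollary 2.** *sLLF is $\epsilon$-power+rate feasible on all offline feasible instances with $P_{\max}/P_{\min}=\rho$ if and only if $\epsilon\ge\sqrt\rho$.*

## IV. Performance Comparison

**Table II: Bounds on the factor $1+\epsilon$**

| augmentation | result | factor | restriction |
|---|---|---|---|
| power | [1, Theorem 1] | $O(\rho\log(2+X/(NP_{\max})))$ | bounded demands, spaced arrivals |
| power | [10], run at $P_{\max}$ | $O(\rho\log\log m)$ | identical peak rates |
| power | Theorem 1 | $O(\sqrt\rho(\log2\rho+\log^*m))$ | none |
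| power | Theorem 2 | more than $\sqrt\rho/15$ | lower bound for all online algorithms |
| power+rate | [1, Theorem 2] | at most $1+\rho$ | sLLF |
| power+rate | Corollary 2 | exactly $1+\sqrt\rho$ | sLLF |

When $\rho=1$ and peak rates are identical, the rates in each slot can be laid out on processors by McNaughton's wrap-around rule [11]. Theorem 1 then gives a ratio of $O(1+\log^*m)$ for machine minimization with integer data and known optimum $m$. The better dependence on $\rho$ therefore costs nothing in $m$ relative to [10].

Theorem 3(a) implies [1, Theorem 2] on each instance. Write $\rho_i=P_i^+/P_i^-$ and $u_i=\bar r_i/P_i^-$. The condition in [1] gives $\epsilon+u_i\ge\rho_i\ge1$. For $\epsilon\ge0$, it follows that
$$\epsilon^2+(1+\epsilon)u_i=\epsilon(\epsilon+u_i)+u_i\ge\epsilon+u_i\ge\rho_i,$$
which is (7).

## V. Conclusion

The power needed to compensate for an unknown supply grows as the square root of the supply ratio, up to a factor $O(\log2\rho+\log^*m)$. Whether that factor can be removed is left open. When power and peak rates are augmented equally, the exact threshold for sLLF is $\epsilon=\sqrt\rho$. These are worst-case results, and we have not optimized the constants or the running time of hedged charging.

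## Appendix

### A. Proof of Theorem 1

Fix an offline feasible instance. By (1), condition (3) holds in real time with $\Lambda_0=\rho$ and on the low clock with $\Lambda_0=\sqrt\rho$. The windows used in procedures 1 and 5 have length at least $2\ell_i$ on their respective clocks, so Lemma 3 applies to both. The next three lemmas treat the other procedures.

**Lemma 4.** *The requests of procedure 2 are $20\rho G$-bounded on the $\theta$-clock.*

**Proof.** Fix $T$ and put $z_i=\theta(T\cap R_i)$. The EVs counted in (2) have $z_i/p_i\in[\gamma^{-2},2]$. Divide them into at most $G$ classes given by $\lambda p_i\le z_i<2\lambda p_i$, where $\lambda$ is a power of two.

Fix one class. Split each demand $e_i$ into what the reference schedule delivers during $R_i$ and what remains at $x_i$. By (5), $P(R_i)\le2\rho p_i\le2\rho z_i/\lambda$. A double cover shows that the first parts sum to at most
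$$P\Big(\bigcup_iR_i\Big)\le4\rho\,\theta(T)/\lambda.$$

For the second parts, scan the class by decreasing deadline. Select an EV if its request is disjoint from all those already selected. Every EV $i$ of the class can then be assigned to a selected $j$ with $d_i\le d_j$ and $R_i\cap R_j\ne\emptyset$.

The time $t_i=\max\{a_i,a_j\}$ lies in both requests, so the remainder of $i$ at $x_i$ is at most its remainder at $t_i$. Let $t<x_j$ be the latest $t_i$ among the EVs assigned to $j$. Their remainders at the times $t_i$ are either delivered during $[a_j,t)$ or counted in $Q_j(t)$. By (5), they total at most
$$P(R_j)+Q_j(t)\le6\rho p_j\le6\rho z_j/\lambda.$$
The selected requests are disjoint, so all second parts sum to at most $6\rho\,\theta(T)/\lambda$.

The class therefore has $\sum\bar r_iz_i\le2\lambda\sum e_i\le20\rho\,\theta(T)$. ∎

The next proof uses the standard extension of a busy interval for EDF, with energy in place of time.

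**Lemma 5.** *Procedure 3 completes every transferred EV.*

**Proof.** A transferred EV satisfies
$$P([a_i,x_i))\le2\rho p_i,\qquad P([x_i,d_i))\ge4\rho p_i. \tag{8}$$
Suppose the first missed deadline is $D=d_j$. Discard the EVs with later deadlines, which do not affect the others. Let $U\subseteq[0,D)$ be the times at which less than $7P(t)$ is used. On $U$, every released unfinished EV receives its peak rate. So an EV $i$ that is unfinished at $t\ge x_i$ has $P(U\cap[x_i,t))<\rho p_i$.

Let $\tau\ge0$ be the earliest time with $P(U\cap[\tau,D))\le P([\tau,D))/2$, and put $E=P([\tau,D))$. By (8), $\tau\le x_j$, so $E>0$.

Consider an EV $i$ served during $[\tau,D)$. If $x_i<\tau$, the choice of $\tau$ gives
$$P([x_i,\tau))<2P(U\cap[x_i,\tau))<2\rho p_i.$$
Whether or not $x_i<\tau$, (8) now gives $E\ge2\rho p_i$ and $P([a_i,\tau))\le4\rho p_i\le2E$, where an empty interval has energy zero.

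The windows of all these EVs thus lie in one interval of energy at most $3E$. By offline feasibility, their demands total at most $3E$. But the procedure delivers at least $7E/2$ to them, a contradiction. ∎

**Lemma 6.** *The requests of procedure 4 are $8\sqrt\rho\,G$-bounded on the low clock.*

**Proof.** Delete the times outside $\mathcal L$, and consider only nonempty requests. Let $E_i=\mathcal L\cap[a_i,c_i)$ and $g_i=\theta(E_i)/2$. By (6), $|E_i|=\ell_i+g_i$. Also $P(E_i)=2\sqrt\rho\,g_i$.

The set $J_i=E_i\cup R_i$ is an interval of the low clock. Put $q_i=|J_i|-\ell_i=g_i+|R_i|$. Then
$$q_i\le\ell_i,\qquad P(J_i)\le2\sqrt\rho\,g_i+\sqrt\rho\,|R_i|\le2\sqrt\rho\,q_i.$$

Fix $T$ and put $z_i=|T\cap R_i|$. The EVs counted in (2) have $z_i/q_i\in[\gamma^{-2},1]$. Divide them into at most $G$ classes given by $\lambda q_i\le z_i<2\lambda q_i$. For one class, (1) and a double cover of the intervals $J_i$ give
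$$\sum_i\bar r_iq_i\le P\Big(\bigcup_iJ_i\Big)\le4\sqrt\rho\,|T|/\lambda.$$
Hence $\sum\bar r_iz_i\le8\sqrt\rho\,|T|$ in each class. ∎

**Proof (Theorem 1).** *Power.* Put $\Gamma=\log_2(2\rho)+\log^*m$. The two hedges use $\theta(t)\cdot O(\rho\Gamma)$, which is $O(\sqrt\rho\,\Gamma)P(t)$. The two rescues use $O(\sqrt\rho\,\Gamma)$, and $P(t)\ge1$. Procedure 3 and the EVs of zero laxity use at most $8P(t)$. No offer exceeds a peak rate.

*Deadlines.* Transferred EVs finish by Lemma 5. By Lemmas 1 and 4, a loose EV loses at most
$$p_i/\gamma+2^{-\gamma/2}\cdot2p_i\le3p_i/\gamma$$
on the $\theta$-clock. If $\theta([a_i,x_i))=2p_i$, its hedge alone offers at least $\bar r_ip_i=e_i$.

Every remaining EV has a hedge request on all of $I_i$. Its granted fraction $y_i$ satisfies
$$\int_{I_i}\theta(1-y_i)\le3\ell_i/\gamma. \tag{9}$$
For a tight EV this follows from Lemma 3 and $\theta\le1$. For a loose EV it follows from $p_i<\ell_i$.

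Let $v_i(t)\bar r_i$ be its largest offer. We must show that $\int_{I_i}(1-v_i)\le\ell_i$.

The two rescue requests cover $\mathcal L\cap[c_i,d_i)$. The early one has length at most $\ell_i$, so it loses at most $3\ell_i/\gamma$ by Lemmas 1 and 6. The late one loses at most $3\ell_i/\gamma$ by Lemma 3.

On the rest of $I_i$, use $1-v_i\le(1-\theta)+\theta(1-y_i)$. The term $1-\theta$ vanishes outside $\mathcal L$, and
$$1-\theta\le(1-\theta/2)^2\le\Big(1-\frac1{2\sqrt\rho}\Big)(1-\theta/2).$$
Together with (9) and the definition of $c_i$, this yields
$$\int_{I_i}(1-v_i)\le\Big(1-\frac1{2\sqrt\rho}\Big)\ell_i+\frac{9\ell_i}{\gamma}\le\ell_i.\qquad∎$$

### B. Proof of Theorem 2

Put
$$q=\lceil4\sigma\rceil,\qquad K=\lfloor2\alpha q\rfloor+1,\qquad\eta=\frac1{4\alpha q},\qquad H=q^{K+1}.$$
All peak rates will be 1, and all power limits will lie in $\{\eta,1,K\}$. Since $K/\eta\le9\alpha^2q^2\le225\alpha^2\sigma^2\le\rho$, we may take $P_{\max}=K$ and $P_{\min}=K/\rho$. Then $m=K\le\rho$.

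*The base instance.* Slots divisible by $q$ are *peaks* and have power $K$. The other slots have power 1. For each $k=1,\dots,K$, divide $[0,H)$ into windows of length $q^{k+1}$. Each holds one EV of class $k$, with demand $q^k$. Charging every present EV at every peak is feasible.

*Its variants.* Call an EV $i$ of class $k$ *eligible* if $q^{k+2}$ does not divide $d_i$. At least a fraction $1-1/q$ of each class is eligible. For such an EV, put $c=a_i+q^k$. Its variant agrees with the base instance before $c$ and has no arrivals from $c$ on. The power is $\eta$ on $[c,d_i)$ and $K$ afterwards.

This variant is offline feasible. Charge $i$ throughout $[a_i,c)$, and charge the other EVs at the peaks before $c$. All other EVs of classes at most $k$ depart by $c$. A remaining EV of a higher class misses at most $q^k$ peaks in $[c,d_i)$. By eligibility it stays at least $q^{k+1}$ slots beyond $d_i$. It can recover the missed energy in the non-peak slots there, since the power is $K$.

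*The contradiction.* Suppose an online algorithm succeeds on every variant. In its variant, EV $i$ receives at most $\sigma q^{k-1}\le q^k/4$ at the peaks before $c$. It receives at most $\alpha\eta q^{k+1}=q^k/4$ from $c$ on. So it receives at least $q^k/2$ in non-peak slots before $c$.

The algorithm makes these same decisions on the base instance. Summing over the eligible EVs and comparing with the available non-peak energy gives
$$K\Big(1-\frac1q\Big)\frac H{2q}\le\alpha\Big(1-\frac1q\Big)H.$$
This contradicts $K>2\alpha q$. ∎

### C. Proof of Theorem 3

Under sLLF, $\ell_i^\sigma(t+1)=\ell_i^\sigma(t)-1+r_i(t)/(\sigma\bar r_i)$, so laxities never increase. An EV that is charged ends the slot with laxity at most $L(t)$. An EV charged below its cap ends it with laxity at least $L(t)$. This gives the following property.

**(S)** If a present EV $j$ has $r_j(t)<\min\{\sigma\bar r_j,e_j(t)\}$, then all of $\alpha P(t)$ is used, and every EV $i$ with $r_i(t)>0$ has $\ell_i^\sigma(t+1)\le\ell_j^\sigma(t+1)$.

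**Proof of (a).** We adapt the work comparison of Phillips et al. [5]. Suppose $D$ is the first missed deadline. Call the first
$$\hat e_i=\big(e_i-\sigma\bar r_i(d_i-D)^+\big)^+$$
units of energy given to EV $i$ *urgent*. Let $w_i(t)$ and $w_i^*(t)$ be the urgent energy delivered before $t$ by sLLF and by a feasible offline schedule. The latter has $w_i^*(D)=\hat e_i$ for all $i$.

Hence there is a first time $t\le D$ with $\sum_iw_i(t)<\sum_iw_i^*(t)$. Choose $j$ with $w_j(t)<w_j^*(t)$. Then $a_j<t\le d_j$.

Consider a slot $u\in[a_j,t)$ with $r_j(u)<\sigma\bar r_j$. EV $j$ still has urgent demand after this slot. So (S) applies and $u+1+\ell_j^\sigma(u+1)<D$. Every EV $i$ charged in the slot therefore has $e_i(u+1)\ge\sigma\bar r_i(d_i-D)^+$. All $\alpha P(u)$ units delivered in the slot are thus urgent.

Let $n'$ count these slots, and let $n$ count the other slots of $[a_j,t)$. From
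$$\sigma\bar r_jn\le w_j(t)<w_j^*(t)\le\bar r_j(n+n')$$
we get $n'>(\sigma-1)n$. Over $[a_j,t)$, the quantity $\sum_i(w_i-w_i^*)$ therefore increases by at least
$$n'(\alpha-1)P_j^-+n(\sigma\bar r_j-P_j^+)\ge n\big[(\alpha-1)(\sigma-1)P_j^-+\sigma\bar r_j-P_j^+\big]\ge0.$$
It was nonnegative at $a_j$, which contradicts the choice of $t$. ∎

**Proof of (b).** The hypothesis lets us choose a rational number $f$ with
$$\frac{\alpha-1}{\rho+\alpha-1}<f<\frac1\sigma.$$
Choose a positive integer $q$ with $fq$ integral, and put $r=\min\{1,\,f\rho-(\alpha-1)(1-f)\}>0$.

Divide time into periods of $q$ slots. The first $(1-f)q$ slots of each period are *ordinary* and have power 1. The rest have power $\rho$. Each period is the window of a *short* EV with demand $\alpha(1-f)q$ and peak rate $\max\{\alpha,\rho\}$.

Take an integer $n>2\alpha\rho/(\sigma r)$. Choose multiples $H_1>\dots>H_{n+1}=2q$ of $q$ such that
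$$(1-\sigma f)H_k\ge(1+\sigma)H_{k+1}.$$
The horizon is $D=H_1$. For $k\le n$, *long* EV $k$ has window $[D-H_k,D)$, peak rate $r$, and demand $r(H_k-H_{k+1})$.

Offline, charge long EV $k$ at rate $r$ during $[D-H_k,D-H_{k+1})$. Each period retains at least $q(1-f+f\rho-r)\ge\alpha(1-f)q$ for its short EV. The instance is therefore feasible.

Under sLLF, the short EV has cap at least $\alpha$ in every ordinary slot. If a long EV is charged in such a slot, the short EV is below its cap. By (S), the long EV then has laxity below $q$ from the end of that slot on.

Now consider time $D-2q$. A long EV that has been charged in an ordinary slot has laxity below $q$, so it still needs more than $\sigma rq$. Any other long EV $k$ still needs at least
$$r(H_k-H_{k+1})-\sigma rfH_k\ge\sigma rH_{k+1}\ge\sigma rq.$$
Together they need at least $n\sigma rq>2q\alpha\rho$, which exceeds the energy left. ∎

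## References

[1] N. Chen, C. Kurniawan, Y. Nakahira, L. Chen, and S. H. Low, "Smoothed least-laxity-first algorithm for EV charging," arXiv:2102.08610, 2021.

[2] A. Subramanian, M. J. Garcia, D. S. Callaway, K. Poolla, and P. Varaiya, "Real-time scheduling of distributed resources," *IEEE Trans. Smart Grid*, vol. 4, no. 4, pp. 2122–2130, 2013.

[3] M. L. Dertouzos, "Control robotics: The procedural control of physical processes," in *Proc. IFIP Congress*, 1974.

[4] S. Chen, T. He, H. Y. S. Wong, K.-W. Lee, and L. Tong, "Secondary job scheduling in the cloud with deadlines," in *Proc. IEEE IPDPS Workshops*, 2011.

[5] C. A. Phillips, C. Stein, E. Torng, and J. Wein, "Optimal time-critical scheduling via resource augmentation," *Algorithmica*, vol. 32, no. 2, pp. 163–200, 2002.

[6] T. W. Lam and K. K. To, "Trade-offs between speed and processor in hard-deadline scheduling," in *Proc. SODA*, 1999.

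[7] S. Anand, N. Garg, and N. Megow, "Meeting deadlines: How much speed suffices?" in *Proc. ICALP*, 2011.

[8] L. Chen, N. Megow, and K. Schewior, "An $O(\log m)$-competitive algorithm for online machine minimization," *SIAM J. Comput.*, vol. 47, no. 6, pp. 2057–2077, 2018.

[9] Y. Azar and S. Cohen, "An improved algorithm for online machine minimization," *Oper. Res. Lett.*, vol. 46, 2018.

[10] S. Im, B. Moseley, K. Pruhs, and C. Stein, "An $O(\log\log m)$-competitive algorithm for online machine minimization," in *Proc. IEEE RTSS*, 2017, arXiv:1708.09046.

[11] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, no. 1, pp. 1–12, 1959.
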